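# The strength and complexity of set-semidefinite relaxations over powers of a semialgebraic cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We classify the set-semidefinite relaxations over the Cartesian powers of a closed semialgebraic cone $K\ne\{0\}$, convex or not. If $K$ is not a finite union of polyhedral cones, every quadratically constrained quadratic program has a reformulation over $K^m$ whose relaxation is sharp, with one quadratic constraint and $m$ linear in the size of the program. For compact feasible sets, a possibly larger reformulation also has an attained, gap-free dual for every quadratic objective. Every other $K$ has exactly the modelling power of semidefinite or of completely positive programming, and the three classes are distinct. We also determine the complexity of deciding whether a quadratic form is nonnegative on $K^m$. For $K$ defined over the real algebraic numbers and data in a number field depending on $K$, this problem is in P for subspaces, coNP-complete for all other finite unions of polyhedral cones, and $\forall\mathbb R$-complete in all remaining cases.

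**Keywords** Quadratic programs · Set-semidefinite relaxations · Copositivity · Exact duality · Existential theory of the reals

**Mathematics Subject Classification** 90C20 · 90C22 · 90C60 · 14P10

## 1 Introduction

The equation $y=x^2$ says that the matrix $\begin{pmatrix}1&x\\x&y\end{pmatrix}$ is positive semidefinite and singular. The determinant is a nonnegative quadratic form on the cone of positive semidefinite $2\times2$ matrices. So the equation defines a face after lifting, and nothing is lost by convexification. In this paper we determine which cones can play this role, and what it costs to test nonnegativity of quadratic forms on them.

Kojima and Tunçel [15] described the semidefinite relaxation of a quadratic program by convex aggregations of its constraints. Ahmed and Still [2] studied the set-semidefinite (K-SD) relaxation over an arbitrary closed cone (see also [9]). They showed that it can exceed the convex hull of the feasible set even for one constraint with copositive quadratic part, and they asked which programs admit sharp copositive or K-SD relaxations.

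Mixed-binary programs with linear constraints do so over the orthant, under a mild assumption [6]. For general quadratic constraints, exact reformulations have been obtained from second-order and semidefinite cones [3,7] and from tensors of higher order [20]. A common framework based on faces is given in [14]. On the negative side, testing copositivity is coNP-complete [18], and copositive cones are in general not semidefinite representable [5,19].

We allow additional variables and constraints, and treat the powers $K^m$ of an arbitrary closed semialgebraic cone $K\neq\{0\}$. The outcome is the following table (Theorems 3 and 5). In its last column, $K$ is defined over the real algebraic numbers and the data lie in a number field depending on $K$.

| $K$ | linear images of the relaxations | testing $z^TAz\ge0$ on $K^m$ |
|---|---|---|
| subspace | spectrahedral shadows | P |
| other finite union of subspaces | spectrahedral shadows | coNP-complete |
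| other finite union of polyhedral cones | completely positive shadows | coNP-complete |
| any other cone | all convex semialgebraic sets | $\forall\mathbb R$-complete |

In the last row a single K-semidefinite constraint suffices for sharpness (Theorem 2). For compact feasible sets, finitely many constraints suffice to make every valid quadratic inequality follow from one aggregation (Theorem 4).

These results rest on one construction: a quadratic form which is nonnegative on a whole power of $K$ and whose zeros compute squares. A linear lift of a convex cone would not serve this purpose, since a form that is nonnegative on a section of $K^m$ need not extend to one that is nonnegative on $K^m$.

A dichotomy between linear and curved sets is familiar from model theory [16] and from continuous constraint satisfaction [17]. There one may use first-order formulas or systems of constraints, whereas the last column of the table concerns one quadratic inequality.

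## 2 Notation and known results

A cone is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. For a cone $T\subset\mathbb R^N$ let
$$\mathcal C(T)=\{A\in\mathcal S_N\mid z^TAz\ge0\ \ \forall z\in T\},\qquad \mathcal C^*(T)=\Big\{\sum_l z_lz_l^T\ \Big|\ z_l\in T\Big\},$$
where $\mathcal S_N$ is the space of symmetric matrices with the trace inner product $\bullet$, and the sums are finite. We identify symmetric matrices with quadratic forms, and a quadratic function $q(z)$ with the matrix $Q$ of its homogenization $t^2q(z/t)$.

Throughout, $K\subset\mathbb R^d$ is a closed semialgebraic cone and $K\ne\{0\}$. We call a cone *piecewise linear* if it is a finite union of polyhedral cones, and *curved* otherwise.

A *$K$-model* of a set $F\subset\mathbb R^n$ consists of an integer $m$, a finite set $S$ of quadratic functions and a linear map $\Pi$ such that
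$$F=\Pi\{z\in K^m\mid q(z)\le0\ \ \forall q\in S\}.$$
Its K-SD relaxation in the sense of [2] has the feasible set
$$\mathcal Y(S)=\Big\{Y=\begin{pmatrix}1&z^T\\ z&Z\end{pmatrix}\in\mathcal C^*(\mathbb R_+\times K^m)\ \Big|\ Q\bullet Y\le0\ \ \forall Q\in S\Big\}.$$
The model is *sharp* if
$$\{(\Pi z,\Pi Z\Pi^T)\mid Y\in\mathcal Y(S)\}=\operatorname{conv}\{(x,xx^T)\mid x\in F\}.$$
No closure is taken. The relaxation of a sharp model has the correct value for every quadratic objective in $x$.

Let $\mathcal R(K)$ be the class of all linear images of sets $\mathcal Y(S)$, for all $m$ and $S$. Linear images of affine sections of the cones $\mathcal C^*(\mathbb R^N)$ and $\mathcal C^*(\mathbb R^N_+)$ are called *spectrahedral shadows* and *completely positive shadows*, respectively.

**Theorem 1** ([5]) *The cone $\mathcal C(\mathbb R^5_+)$, and hence its dual $\mathcal C^*(\mathbb R^5_+)$, is not a spectrahedral shadow.*

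We use standard facts on semialgebraic sets from [4]. In particular, a semialgebraic function is Nash (analytic and algebraic) outside a set of lower dimension.

Finitely many Nash germs in one variable, not all constant, generate an algebraic function field $E$ with constant field $\mathbb R$. For places, divisors and weak approximation we refer to [23, Chapter 1]. The pole divisor of a vector over $E$ is the maximum of the pole divisors of its components. Put $\mathcal L(D)=\{w\in E\mid\operatorname{div}w\ge-D\}\cup\{0\}$. By the Riemann–Roch theorem, $\dim\mathcal L(D)=\deg D+1-\operatorname{genus}(E)$ if $\deg D\ge2\operatorname{genus}(E)-1$. For effective divisors $G,G'$ we have $\mathcal L(D-G)\cap\mathcal L(D-G')=\mathcal L(D-\max(G,G'))$. Counting dimensions gives
$$\mathcal L(D-G)+\mathcal L(D-G')=\mathcal L(D-\min(G,G'))\tag{1}$$
whenever $\deg D\ge2\operatorname{genus}(E)+\deg G+\deg G'$.

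The letter $C$ denotes positive constants which may change from line to line.

## 3 Squaring forms

A *squaring form* for $K$ is a quadratic form $A$ on some $\mathbb R^{d\mu}$, together with linear forms $a,b,c$, linear maps $g,h$ into a common Euclidean space and a rational $\varepsilon\in(0,\frac12]$, such that:

- **(S1)** $|h|^2\le A$ and $|ac-b^2-g\cdot h|\le A$ on $K^\mu$.
- **(S2)** $|z|^2\le C(a(z)^2+A(z))$ for $z\in K^\mu$.
- **(S3)** For each $|s|\le\varepsilon$, some $z\in K^\mu$ has $A(z)=0$ and $(a,b,c)(z)=(1,s,s^2)$.

In particular $A\in\mathcal C(K^\mu)$, and $ac=b^2$ at each zero of $A$ in $K^\mu$.

*Example 1* Let $K=\{(a,b,c)\mid a,c\ge0,\ ac\ge b^2\}$, the second-order cone in rotated coordinates. Take $\mu=2$ with second factor $(a',b',c')$. Then $h=a'+c'+c-a$, $g=0$ and $A=ac-b^2+h^2$ give a squaring form with integer coefficients.

We shall show that every curved cone has a squaring form. The first step is to find a curved arc together with normals.

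**Lemma 1** *If $K$ is curved, there are Nash maps $\gamma,\omega$ from a neighbourhood of $0\in\mathbb R$ to $\mathbb R^d$ with $\gamma(s)\in K$, $\gamma(0)\ne0$ and*
$$\omega\cdot\gamma=\omega\cdot\gamma'=0,\qquad\omega(0)\cdot\gamma''(0)\ne0,\qquad\omega(s)\cdot z\ge-\tfrac12|z-\gamma(s)|^2\quad\forall z\in K.\tag{2}$$

*Proof* The function $\varphi=\frac12\operatorname{dist}(\cdot,K)^2$ is Nash on a dense open semialgebraic set $\Omega$. For $x\in\Omega$ the nearest point of $K$ is $\pi(x)=x-\nabla\varphi(x)$. The Jacobian $J=D\pi$ is symmetric, and $\pi(x)=J(x)x$ by homogeneity.

Suppose that $J^2=J$ on $\Omega$. The tensor $T_{ijk}=\partial_kJ_{ij}$ is fully symmetric. In an orthonormal eigenbasis of $J(x)$, with eigenvalues $\lambda_i\in\{0,1\}$, differentiating $J^2=J$ gives $(\lambda_i+\lambda_j-1)T_{ijk}=0$. Two of any three indices have the same eigenvalue, so $T=0$. Hence on each of the finitely many components $\Omega_i$ of $\Omega$, the map $\pi$ is the orthogonal projection onto a subspace $V_i$.

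Let $z\in K$ and $V(z)=\bigcap\{V_i\mid z\in V_i\}$. If $z\in\overline{\Omega_i}$ then $z\in V_i$, because $\pi(x)\to z$ as $x\to z$. So $\nabla\varphi\perp V(z)$ almost everywhere near $z$. Since $\varphi$ is locally Lipschitz, $K$ contains a neighbourhood of $z$ in $V(z)$.

Choose finitely many linear forms such that each $V_i$ is the common kernel of some of them. Their sign patterns partition $\mathbb R^d$ into convex cells, and the cell of $z\in K$ lies in $V(z)$. Thus $K$ meets each cell in a relatively open and closed set. It is therefore a union of closures of cells, contradicting that $K$ is curved.

Consequently $J^2\ne J$ on a nonempty open set, on which $\pi$ cannot vanish identically. Choose $x_0$ in this set with $\pi(x_0)\ne0$, and $v$ with $v^T(J-J^2)v\ne0$ at $x_0$. Put
$$\gamma(s)=\pi(x_0+sv),\qquad\omega(s)=\gamma(s)-x_0-sv.$$
The nearest point property gives $\omega\cdot(z-\gamma)\ge-\frac12|z-\gamma|^2$ for $z\in K$. Varying $z$ along the ray through $\gamma(s)$ and along the arc yields $\omega\cdot\gamma=\omega\cdot\gamma'=0$. Finally, $\omega\cdot\gamma''=-\omega'\cdot\gamma'=v^T(J-J^2)v$. □

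The function $\omega(\tau)\cdot\gamma(s)$ equals $(s-\tau)^2$ times an unwanted factor, which we remove by using two parametrizations of the arc. For instance, the cubic $(1,s,s^3)$ gives $(s-\tau)^2(s+2\tau)$, and adding the same expression in $1-s$, $1-\tau$ leaves $3(s-\tau)^2$. Scheiderer [22] decomposes such tangent functions into squares. The next lemma goes in the opposite direction.

**Lemma 2** *Let $K$ be curved. There are a sign $\sigma$, a finite-dimensional space $W\ni1,s,s^2$ of analytic germs at $s=0$, and vectors $\zeta_j,\nu_j\in W^d$, $j=1,\dots,m$, such that for all small $s,\tau$:*

*(a) $\zeta_j(\tau)\in K$, $\ \nu_j(\tau)\cdot\zeta_j(\tau)=0$, and $\nu_j(\tau)\cdot z\ge-C|z-\zeta_j(\tau)|^2$ for $z\in K$;*

*(b) $\sum_j\nu_j(\tau)\cdot\zeta_j(s)=\sigma(s-\tau)^2$;*

*(c) the functions $1$, $s$ and $\nu_j(\tau)\cdot\zeta_j$, $j=1,\dots,m$, span $W$.*

*Proof* Let $E_1$ be the field generated by the parameter and the components of $\gamma,\omega$. The order of vanishing at $0$ defines a place $\mathfrak p$ of degree one, at which $\ell=\omega(0)\cdot\gamma$ has order two. By weak approximation, choose $s\in E_1$ with a simple zero at $\mathfrak p$ and with value $1$ at every other pole of $\gamma/\ell$. We use $s$ as the parameter, which preserves (2). Let $\sigma$ be the sign of $\ell''(0)$.

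Put $\gamma_1=\gamma$ and $\gamma_2(s)=\gamma(2s)$, and define $\omega_i,\ell_i$ in the same way. Let $E_2=\{w(2s)\mid w\in E_1\}$, and let $E=E_1E_2$ in the field of meromorphic germs. We write $\mathfrak p$ for the place at $0$ of each of these fields. The pole divisor of $\gamma_i/\ell_i$ in $E$ has the form $2\mathfrak p+B_i$, with $\mathfrak p$ outside the support of $B_i$.

We claim that $B_1,B_2$ have disjoint supports. At a common place $\mathfrak q$, restriction to $E_1$ gives $s(\mathfrak q)\in\{0,1\}$, and restriction to $E_2$ gives $s(\mathfrak q)\in\{0,\frac12\}$. So $s(\mathfrak q)=0$, and $\mathfrak q$ restricts to $\mathfrak p$ on both subfields. The Laurent truncations of an element of $E_1$ or $E_2$ therefore converge to it both $\mathfrak p$-adically and $\mathfrak q$-adically. Every element of $E$ is a sum of products of such elements, so it is the limit of one sequence from $\mathbb R(s)$ for both valuations. The valuations are proportional on $\mathbb R(s)$, hence on $E$. This gives the contradiction $\mathfrak q=\mathfrak p$.

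Choose an effective divisor $D$ of large degree, with $\mathfrak p$ outside its support, such that $W=\mathcal L(D)$ contains $1,s,s^2$. Let $U_i=\mathcal L(D-2\mathfrak p-B_i)$. By (1),
$$U_1+U_2=\mathcal L(D-2\mathfrak p),$$
which is a complement of $\operatorname{span}(1,s)$ in $W$. By Riemann–Roch, $U_1\cap U_2$ contains an element of order exactly two at $\mathfrak p$.

Call $u\in U_i$ *positive* if $\sigma u''(0)>0$. By the last two facts, $\sigma s^2$ is the sum of a positive element of $U_1$ and a positive element of $U_2$. Moreover, each positive $u\in U_i$ splits into a sum of positive elements that span $U_i$: use $(u\pm\eta w_l)/(2k)$, with a basis $w_1,\dots,w_k$ and small $\eta>0$. Thus $\sigma s^2=\sum_ju_j$, with positive $u_j\in U_{i(j)}$ spanning $U_1+U_2$. Put
$$\zeta_j=u_j\,\gamma_{i(j)}/\ell_{i(j)}.$$
Then $\zeta_j\in W^d$, it is a positive multiple of $\gamma_{i(j)}$ near $0$, and $\omega(0)\cdot\zeta_j=u_j$.

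For small $\tau$ consider the following equation in $W$, with unknown real $\lambda_j$:
$$\sum_j\lambda_j\,\omega_{i(j)}(\tau)\cdot\zeta_j=\sigma(s-\tau)^2.$$
Both sides vanish doubly at $s=\tau$, so it suffices to solve it modulo $\operatorname{span}(1,s)$. This is a linear system whose coefficients, as functions of $\tau$, are analytic elements of $E$. At $\tau=0$ it has full row rank and the solution $(1,\dots,1)$. Cramer's rule gives analytic solutions $\lambda_j\in E$ with $\lambda_j(0)=1$. With $\nu_j=\lambda_j\omega_{i(j)}$ we obtain (b), and (a) follows from (2) by scaling.

Finally enlarge $D$, still avoiding $\mathfrak p$, until all $\nu_j$ lie in $W^d$. For each $i$, split one $u_j$ with $i(j)=i$ into positive elements spanning the enlarged $U_i$, and give each of them the same $\nu_j$. Since $\zeta_j$ is linear in $u_j$, properties (a) and (b) persist. Now (c) holds at $\tau=0$, and hence for small $\tau$. □

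We also need to confine variables to a small neighbourhood by linear equations.

**Lemma 3** *If $K$ is curved, there are an integer $k$, a subspace $V\subset\mathbb R^{dk}$ and linear forms $u,v$ with the following properties on $K^k\cap V$. The form $u$ vanishes only at the origin, $u\ge0$ if $K\ne-K$, and $(u,v)$ takes every value in a neighbourhood of $(1,0)$.*

*Proof* If $K\ne-K$, some line meets $K$ in a ray. So a section of $K^2$ is a quadrant, and we take the sum and difference of its coordinates.

Let $K=-K$, and suppose that some two-dimensional subspace $V\not\subset K$ contains infinitely many lines of $K$. Then $K\cap V$ has an interior point relative to $V$. This point and a point of $V\setminus K$ form a basis, and we take the corresponding coordinates.

The remaining case includes all algebraic cones. It is treated in the Appendix. □

**Proposition 1** *Every curved cone $K$ has a squaring form.*

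*Proof* Use the data of Lemma 2, and let functionals $L\in W^*$ act componentwise on $W^d$. Define
$$\iota L=(L(\zeta_j))_j\in\mathbb R^{dm},\qquad\beta(L,z)=\sum_jL(\nu_j)\cdot z_j.$$
Reading (b) as an identity in $W\otimes W$ gives
$$\beta(L,\iota L')=\sigma\big(L(1)L'(s^2)-2L(s)L'(s)+L(s^2)L'(1)\big).\tag{3}$$
If $\iota L'=0$, then $L'(1)=L'(s)=0$ by (3), and so $L'=0$ by (c). Fix a linear left inverse $z\mapsto L$ of $\iota$, and put
$$e=z-\iota L,\qquad(a,b,c)=(L(1),L(s),L(s^2)),\qquad\Theta(z)=\sigma(ac-b^2)+\beta(L,e).$$

Let $\mathrm{ev}_\tau$ denote evaluation at $\tau$. We first prove that
$$\Theta(z)\ge-C|e|^2\quad\text{for all }z\in K^m\text{ near }\iota\,\mathrm{ev}_0\text{ with }a=1.\tag{4}$$
Put $\tau=b$ and $\delta=L-\mathrm{ev}_\tau$, so that $\delta(1)=\delta(s)=0$. By (3), $\sigma(ac-b^2)=\beta(\mathrm{ev}_\tau,\iota L)$. Hence
$$\Theta(z)=\sum_j\rho_j+\beta(\delta,e),\qquad\text{where }\rho_j=\nu_j(\tau)\cdot z_j.$$
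Since $z_j-\zeta_j(\tau)=\delta(\zeta_j)+e_j$, property (a) gives
$$\rho_j\ge-C(|\delta|^2+|e|^2),\qquad\rho_j=\delta\big(\nu_j(\tau)\cdot\zeta_j\big)+\nu_j(\tau)\cdot e_j.$$
Let $\Gamma=\sum_j|\rho_j|$. The inequality implies $\Theta\ge\Gamma-C(|\delta|^2+|e|^2)$. The equation and (c) imply $|\delta|\le C(\Gamma+|e|)$, uniformly for small $\tau$. Therefore $\Theta\ge\Gamma-C\Gamma^2-C|e|^2$. As $\Gamma\to0$ for $z\to\iota\,\mathrm{ev}_0$, this proves (4).

Let $w_1,\dots,w_r$ be a basis of $\{w\in W\mid w(0)=0\}$. With the data of Lemma 3, add variables $z'_1,\dots,z'_r\in K^k$, so that $\mu=m+rk$. For a small $\eta>0$, let $h$ list the components of $e$, linear forms defining the conditions $z_i'\in V$, and the forms
$$u(z_i')-a,\qquad\eta\,v(z_i')-L(w_i).$$

Consider a zero of $h$ in $K^\mu$. If $a=0$, then $z'=0$, $L=0$ and $z=0$. If $a\ne0$, then $z/a\in K^m$, because $a>0$ or $K=-K$. Also $|L(w_i)/a|\le C\eta$, since $|v|\le C|u|$ on $K^k\cap V$ by compactness. So for small $\eta$, (4) gives $\Theta\ge-C|h|^2$ in a neighbourhood in $K^\mu$ of every nontrivial zero of $h$. By compactness of the unit sphere, $\Theta+M|h|^2\ge0$ on $K^\mu$ for some $M>0$.

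Rescale $h$ so that $M=1$, and put $A=\Theta+2|h|^2$. Then $|h|^2\le A$ and $|\Theta|\le A$, which is (S1). Property (S2) holds because $a$ and $h$ have no common nontrivial zero in $K^\mu$. For (S3) take $z=\iota\,\mathrm{ev}_s$ and $z_i'\in K^k\cap V$ with $(u,v)(z_i')=(1,w_i(s)/\eta)$. □

## 4 K-SD relaxation

With a squaring form at hand, sharpness follows from the face argument of [3,7,14].

**Theorem 2** *Let $K$ be curved. Every semialgebraic set $F$ has a sharp $K$-model with a single constraint $Q\in\mathcal C(\mathbb R_+\times K^m)$. If $F=\{x\in\mathbb R^n\mid q_j(x)\le0,\ j\in J\}$ with quadratic $q_j$, and $p$ different products $x_ix_k$, $i<k$, occur in them, then one can take $m=2\mu(n+p+|J|)$, where $\mu$ depends only on $K$.*

*Proof* Every semialgebraic set is a projection of a set of the second kind, and sharpness is preserved by projection. So let $F$ be given by the $q_j$.

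On two copies of a squaring form consider
$$\hat A=A+A'+(a-a')^2+(c+c'-\varepsilon^2a)^2,\qquad(r,u,v)=(a+b'/\varepsilon,\ b/\varepsilon,\ a-b'/\varepsilon).$$
At a zero of $\hat A$ in $K^{2\mu}$ we have $b^2+b'^2=\varepsilon^2a^2$, that is, $rv=u^2$. Conversely, every triple $(1,u,u^2)$ occurs at a zero. Indeed, it corresponds to $a=(1+u^2)/2$ and $|b|,|b'|\le\varepsilon a$, so (S3) applies after scaling by $a$.

Take one such block for each variable $x_i$, each occurring product $x_ix_k$ and each $j\in J$. Put $\Pi z=(u_1,\dots,u_n)$. With a homogenizing variable $t$, impose the linear equations
$$r=t\ \text{ in every block},\qquad u_{ik}=u_i+u_k,\qquad\tilde q_j+v_j=0.$$
Here $\tilde q_j$ arises from $q_j$ on replacing $1,\ x_i,\ x_i^2,\ x_ix_k$ by $t,\ u_i,\ v_i,\ (v_{ik}-v_i-v_k)/2$. Let $Q(t,z)$ be the sum of all forms $\hat A$ and all squared residuals of these equations.

Then $Q\in\mathcal C(\mathbb R_+\times K^m)$. Its zeros with $t=1$ are mapped by $\Pi$ onto $F$. Its zeros with $t=0$ satisfy $\Pi z=0$, since $u_i^2=tv_i$.

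Let $Y=\sum_l(t_l,z_l)(t_l,z_l)^T\in\mathcal Y(\{Q\})$. Each $(t_l,z_l)$ must be a zero of $Q$. The terms with $t_l=0$ disappear under projection, and the others have $x_l=\Pi z_l/t_l\in F$. So $Y$ projects to $\sum_lt_l^2(x_l,x_lx_l^T)$ with $\sum_lt_l^2=1$. The reverse inclusion holds for every model. □

**Theorem 3** *The class $\mathcal R(K)$ consists of*

*(i) the spectrahedral shadows, if $K$ is a finite union of subspaces;*

*(ii) the completely positive shadows, if $K$ is any other piecewise linear cone;*

*(iii) all convex semialgebraic sets, if $K$ is curved.*

*These classes are strictly increasing. In particular, every quadratically constrained set has a sharp $K$-model if and only if $K$ is curved.*

*Proof* Every set in $\mathcal R(K)$ is convex, and it is semialgebraic by Carathéodory's theorem. So Theorem 2 gives (iii).

If $T=\bigcup_iG_i\mathbb R_+^{k_i}$ is a finite union, then $\mathcal C^*(T)=\sum_iG_i\,\mathcal C^*(\mathbb R^{k_i}_+)\,G_i^T$. Using diagonal blocks, this is a linear image of one completely positive cone. Further diagonal entries serve as slacks. The same argument applies to unions of subspaces and semidefinite cones, since $\mathcal C^*(\mathbb R_+\times K^m)=\mathcal C^*(\mathbb R\times K^m)$ for $K=-K$. This gives one inclusion in (i) and (ii).

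Conversely, for a subspace $V$, the constraint $\operatorname{dist}(z,V)^2\le0$ makes the block $Z$ range exactly over $\mathcal C^*(K^m\cap V)$. Further constraints cut out any affine section. So it suffices to find sections of powers of $K$ isomorphic to $\mathbb R^N$ in case (i), and to $\mathbb R^N_+$ or $\mathbb R_+^N\cup-\mathbb R^N_+$ in case (ii). This is immediate in case (i) and when $K\ne-K$.

Otherwise $K=-K$, and $K$ has a polyhedral piece $P$ with $\operatorname{span}P\not\subset K$. A relative interior point of $P$ and a point of $\operatorname{span}P\setminus K$ span a plane. The section $T$ of $K$ by this plane contains a sector and is not the whole plane. Choose coordinates $(u,v)$ in which $\mathbb R^2_+$ is a maximal sector of $T$. The negative slopes of lines in $T$ then form a compact subset of $(-\infty,0)$. Hence $T\cap\operatorname{diag}(1,\lambda)T=\{uv\ge0\}$ for large $\lambda$. Imposing this relation on all pairs of coordinates gives $\mathbb R_+^N\cup-\mathbb R^N_+$.

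Class (i) is contained in class (ii) because $\mathbb R^N$ is a linear image of $\mathbb R_+^{2N}$. They differ by Theorem 1. Lemma 4 in the Appendix gives a compact quadratically constrained set whose convex hull is not in class (ii). □

*Example 2* The vectors with at most $k\ge1$ nonzero entries form a cone of type (i). The complementarity cone $\{(x,y)\ge0\mid xy=0\}$ is of type (ii). The following cones are of type (iii): the $p$-norm cones in $\mathbb R^3$ with rational $1<p<\infty$, the closures of their complements, and the cone $\{x^3+y^3=z^3\}$.

## 5 Exact duals

The relaxation in Theorem 2 has no Slater point, so dual attainment does not follow from conic duality. We now add redundant constraints which guarantee it. Fix a squaring form for the curved cone $K$.

A *system* consists of copies $A_i,a_i,b_i,\dots$ of the squaring form on disjoint blocks $z_i$ of $z\in K^m$, and a finite list of affine functions, called *links*, which includes all $a_i-1$. Let $\Phi$ be the sum of the $A_i$ and the squares of the links. Let $\mathcal H$ consist of the links and the components of all $h_i$, and let $\mathcal Z=\{z\in K^m\mid\Phi(z)=0\}$.

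The estimates $O(\cdot)$ below refer to the set $\{z\in K^m\cup-K^m\mid\Phi(z)\le1\}$. There we have $|h|\le\sqrt\Phi$ for $h\in\mathcal H$. By (S2), each block is bounded there by a constant depending only on the squaring form. In particular $\mathcal Z$ is compact. By (S1),
$$c_i-b_i^2=g_i\cdot h_i-c_i(a_i-1)+O(\Phi).\tag{5}$$

Given affine functions $u,u'$, a *product step* adds two blocks with the links $b^\pm-\varepsilon(u\pm u')/2$, and returns $y=(c^+-c^-)/\varepsilon^2$. Every point of $\mathcal Z$ with $|u|,|u'|\le1$ extends to a zero of the new system. By (5),
$$y-uu'=\sum_{h\in\mathcal H}\psi_hh+O(\Phi),\tag{6}$$
with a bounded number of nonzero affine $\psi_h$. Enlarging a system only increases $\Phi$, so earlier estimates remain valid.

The polynomials of the form $\sum_h\psi_hh+O(\Phi)$, with polynomial $\psi_h$, form an ideal $I$ whose elements are $O(\sqrt\Phi)$. By scaling and repeated product steps, any polynomial can be made congruent modulo $I$ to an affine function, in such a way that every point of $\mathcal Z$ extends.

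**Theorem 4** *Let $K$ be curved and let $F$ be a nonempty compact semialgebraic set. Then $F$ has a sharp $K$-model $(m,S,\Pi)$ such that for every quadratic function $p$,*
$$p\ge0\text{ on }F\quad\Longleftrightarrow\quad p\circ\Pi+q\in\mathcal C(\mathbb R_+\times K^m)\ \text{ for some }q\in\operatorname{cone}(S).\tag{7}$$
*Thus the dual of its relaxation is attained and has no gap, for every quadratic objective in $x$.*

*Proof* We first write $F$ as a coordinate projection of a compact nonsingular real algebraic set $X\subset\mathbb R^N$ of pure dimension. By [4, Theorem 2.7.2], $F$ is a finite union of basic closed sets. Squared slack variables make each of them a projection of a compact algebraic set. Resolution of singularities [12] and induction on the dimension cover each such set by regular images of finitely many compact nonsingular algebraic sets. Multiply these by spheres to equalize their dimensions, take the disjoint union, and pass to the graph of the map onto $F$.

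Let $P=(P_1,\dots,P_r)$ generate the ideal of $X$. On $X$ the Jacobian $DP$ has constant rank $\rho$, and its kernel is the tangent space. We use the least-squares multiplier $\lambda_p=(DP^T)^+\nabla p$, as in Fletcher's exact penalty function [11]. Let $\Delta$ be the sum of the principal $\rho\times\rho$ minors of $DP\,DP^T$, which is positive on $X$. By the Cayley–Hamilton theorem, $\lambda_p=\Lambda_p/\Delta$ on $X$, with a polynomial vector $\Lambda_p$ depending linearly on $p$. We use this formula to define $\lambda_p$ near $X$.

On $X$, the function $p-\lambda_p\cdot P$ equals $p$ and its gradient is tangent to $X$. Also $\operatorname{dist}(x,X)\le C|P(x)|$ near $X$. Taylor expansion at the nearest point of $X$ shows that if $p\ge0$ on $F$, then
$$p-\lambda_p\cdot P\ge-C|P|^2\quad\text{near }X.\tag{8}$$

Start a system with $N+1$ blocks. Let the coordinates $(x,w)$ be multiples of their forms $b_i$, scaled so that every $(x,1/\Delta(x))$ with $x\in X$ occurs on $\mathcal Z$. Make the $P_k(x)$ and $w\Delta(x)-1$ congruent to affine functions, and add these functions as links. Now $P_k\in I$ and $w\Delta-1\in I$, and $x$ maps $\mathcal Z$ onto $X$. This defines $\Pi$.

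For each $p$ in a basis of the quadratic functions, write $w\Lambda_p\cdot P=\sum_h\psi_hh+O(\Phi)$. Enlarge the system so that each of these finitely many $\psi_h$ is congruent to an affine $y_h$. The function $e_p=\sum_hy_hh$ is quadratic and vanishes on $\mathcal Z$. Extend $p\mapsto e_p$ linearly. Near $\mathcal Z$, both $(y_h-\psi_h)h$ and $(w-1/\Delta)\Lambda_p\cdot P$ are products of two factors of order $\sqrt\Phi$. Hence $e_p=\lambda_p\cdot P+O(\Phi)$ near $\mathcal Z$.

Let $S$ consist of $\Phi$ and the functions $\pm e_p$ for $p$ in the basis. Its feasible set is $\mathcal Z$. If $p\ge0$ on $F$, then (8) gives $p\circ\Pi-e_p\ge-C\Phi$ near $\mathcal Z$ in $K^m$. By (S2), the homogenization of $\Phi$ has no nontrivial zero with $t=0$. Compactness of the unit sphere in $\mathbb R_+\times K^m$ now yields
$$p\circ\Pi-e_p+M\Phi\in\mathcal C(\mathbb R_+\times K^m)$$
for large $M$. The other implication in (7) is clear.

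By (7), every affine inequality valid for the compact set $\operatorname{conv}\{(x,xx^T)\mid x\in F\}$ is valid for the projected relaxation. So the model is sharp. For an objective $f$, apply (7) to $p=f-\min_Ff$. □

*Remark 1* Let $T$ be a closed convex semialgebraic cone. Take for $F$ the intersection of its dual cone with the unit ball, and apply (7) to linear $p$. This shows that $T$ is a projection of a linear preimage of $\mathcal C(\mathbb R_+\times K^m)$. The signs of the multipliers need not be restricted, since all functions in $S$ vanish on $\mathcal Z$. We claim no bound on $m$ in Theorem 4.

## 6 Complexity

Let $\Bbbk\subset\mathbb R$ be a fixed number field, with elements written in a fixed basis over $\mathbb Q$. We consider the problem
$$\mathrm{SD}(K,\Bbbk):\quad\text{given }m\text{ and }A\in\mathcal S_{dm}\text{ with entries in }\Bbbk,\text{ decide whether }A\in\mathcal C(K^m).$$
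Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\mathbb R$ consists of their complements.

**Theorem 5** *Let $K$ be defined by polynomials with real algebraic coefficients. There is a real number field $\Bbbk$, depending only on $K$, such that $\mathrm{SD}(K,\Bbbk)$ is*

*(i) in P, if $K$ is a subspace;*

*(ii) coNP-complete, if $K$ is any other piecewise linear cone;*

*(iii) $\forall\mathbb R$-complete, if $K$ is curved.*

*Proof* We use finitely many fixed objects: a basis of $K$, generators of its polyhedral pieces, some linear forms, or a squaring form. Once their sizes are fixed, their properties are first-order conditions on their coefficients. By Tarski's transfer principle we may choose these coefficients algebraic. Let $\Bbbk$ be the field they generate. Then (i) is a test for positive semidefiniteness.

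(ii) A matrix fails to be copositive if and only if some principal submatrix has an entrywise nonpositive inverse [8]. To certify $A\notin\mathcal C(K^m)$, choose a polyhedral piece in each factor, express $A$ in their generators, and exhibit such a submatrix. So the problem is in coNP.

For hardness we need a two-dimensional section $T=K^k\cap V$ with coordinates $(u,v)$, such that $(1,0),(0,1)\in T$ and $uv\ge0$ on $T$. If $K\ne-K$, take a quadrant. Otherwise choose $x,y\in K$ with $x+y\notin K$, let $V$ be their span, and make the component of $V\setminus K$ containing $x+y$ the sector $u>0>v$. Extend $u,v$ linearly, and let $e$ be a linear map with kernel $V$. Hoffman's error bound on each polyhedral piece gives $\operatorname{dist}(z,T)\le C|e(z)|$ on $K^k$.

Given an instance $w_1,\dots,w_n\in\mathbb N$ of Partition, put $t=u_1+v_1$ and
$$G_0=\sum_iu_iv_i+\sum_i(u_i+v_i-t)^2+\Big(\sum_iw_i(u_i-v_i)\Big)^2.$$
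If $\sum\pm w_i=0$ is solvable, $G_0$ has a nontrivial zero on $T^n$. Suppose it is not. On $T^n$, each $u_i-v_i$ is within $3\sqrt{G_0}$ of $\pm t$, so $|t|\le(1+3\sum w_i)\sqrt{G_0}$. Hence $|(u,v)|^2\le\kappa G_0$ with $\kappa=n(2+3\sum w_i)^2$.

Thus $G=2\kappa G_0-|(u,v)|^2$ takes a negative value on $T^n$ in the solvable case, and $G\ge|(u,v)|^2$ on $T^n$ otherwise. In the latter case, expansion about a nearest point of $T^n$ gives $G\ge-M\sum_i|e(z_i)|^2$ on $K^{kn}$ for any integer $M\ge C(\|G\|^2+\|G\|)$. So $G+M\sum_i|e(z_i)|^2$ lies in $\mathcal C(K^{kn})$ exactly when the instance is unsolvable.

(iii) Membership in $\forall\mathbb R$ is clear. By [1], it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, $xy=1$ have a solution with all variables in $[\frac12,2]$. Express each range by an equation $(2x-1)(2-x)=2w^2$. We obtain quadratic equations $f_j(x)=0$, each in at most three variables and with bounded integer coefficients, all of whose common real solutions lie in $[-2,2]^n$.

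Build a system with $x_i=2b_i/\varepsilon$. Replace each $f_j$ by an affine function, using product steps on the $x_i/2$, and add it as a link. From now on all constants depend only on $K$ and its squaring form. If the equations are solvable, then $\mathcal Z\ne\emptyset$.

Where $\Phi\le1$, we have $|f_j(x)|\le C\sqrt\Phi$, and $x$ lies in a box of fixed integer radius. If the equations are unsolvable, the minimum of $\sum f_j^2$ on this box is positive. By [13] it is then at least $2^{-2^{N_0}}$, with an explicit $N_0$ polynomial in the input size. So for an explicit, polynomially bounded $N$,
$$\Phi\ge\theta:=\varepsilon^{2^N}\quad\text{on }K^m\cup-K^m,\text{ if the equations are unsolvable.}\tag{9}$$
We would like to test $\Phi-\theta$, but $\theta$ has exponentially many digits. We therefore construct a quadratic function of polynomial size which equals $\theta$ up to a multiple of $\Phi$.

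Add new blocks, numbered $0,\dots,N$, with links $b_0-\varepsilon$ and $b_{i+1}-c_i$. Every point of $\mathcal Z$ extends. Put $d_i=b_i-\varepsilon^{2^i}$ and $r_i=b_{i+1}-b_i^2$. Then $|r_i|\le C\sqrt\Phi$ and
$$d_{i+1}=r_i+\big(b_i+\varepsilon^{2^i}\big)d_i=r_i+2b_id_i-d_i^2.$$
The first expression gives $|d_i|\le C^{i+1}\sqrt\Phi$. The second then gives
$$d_N=d_0\prod_{j=0}^{N-1}2b_j+\sum_{i=0}^{N-1}r_i\prod_{j=i+1}^{N-1}2b_j+O(C^N\Phi).$$
Insert (5) in $r_i=(b_{i+1}-c_i)+(c_i-b_i^2)$. Up to $O(C^N\Phi)$, this writes $d_N$ as a sum of $O(N)$ terms $\psi h$ with $h\in\mathcal H$. Each $\psi$ is a product of at most $N+1$ factors from a fixed list of affine functions of one block.

Divide these factors by a fixed integer which bounds them where $\Phi\le1$, multiply them by successive product steps, and undo the scaling. The inputs of each step involve at most two blocks and have bounded coefficients, so the constants in (6) are uniform. We obtain affine functions $y$ with $|y-\psi|\le C^N\sqrt\Phi$ and coefficients at most $C^N$ in absolute value. Hence the quadratic function $R=b_N-\sum yh$ satisfies $|R-\theta|\le C^N\Phi$ where $\Phi\le1$.

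Homogenize $\Phi$ and $R$, using as homogenizing variable $t$ the form $a$ of the first block. We claim that for an integer $M=C^N$,
$$|R-\theta t^2|\le M\Phi\quad\text{on }K^m.\tag{10}$$
If $\Phi<t^2$, apply the previous estimate to $z/t$. If $\Phi\ge t^2$, then (S2) gives $|z_i|^2\le C\Phi$ for every block, and (10) follows from the bound on the coefficients.

Put $\Psi=(M+1)\Phi-R$. If the equations are unsolvable, (9) and (10) give $\Psi\ge\Phi-\theta t^2\ge0$ on $K^m$. If they are solvable, $\Psi=-\theta<0$ on $\mathcal Z$. There are polynomially many blocks, and the coefficients of $\Psi$ lie in $\Bbbk$ and are computable in polynomial time. □

*Example 3* By Example 1, we may take $\Bbbk=\mathbb Q$ for the three-dimensional second-order cone. So copositivity of rational matrices over products of second-order cones is $\forall\mathbb R$-complete. The same holds over a single semidefinite cone of variable order, as one sees from forms that depend only on its $2\times2$ diagonal blocks. We do not know whether $\Bbbk=\mathbb Q$ is possible for every curved $K$.

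## Appendix

*Proof of Lemma 3, remaining case* Here $K=-K$, and every two-dimensional subspace lies in $K$ or contains only finitely many lines of $K$. By uniform finiteness, an affine line not contained in $K$ meets it in at most $N_0$ points, for some $N_0$. Induction on the coordinates gives:

(∗) A linear map on $\mathbb R^k$ has its image in $K$ if and only if it maps $\{0,\dots,N_0\}^k$ into $K$.

We may replace $K$ by a curved linear section of least dimension.

*Reduction to a curve.* Partition $K\setminus\{0\}$ into finitely many connected Nash manifolds invariant under positive scaling. Call a piece *flat* if its span lies in $K$, and let $V_1,V_2,\dots$ be these spans. Since $K$ is curved, there are nonflat pieces. Choose one, $\Sigma$, of greatest dimension.

The piece $\Sigma$ is not open in its span, since otherwise the property of lines would put this span into $K$. So $\dim\Sigma\ge2$, and its second fundamental form $\mathrm{II}$ is not identically zero. The $V_i$ and the closures of the other nonflat pieces meet $\Sigma$ in sets of lower dimension. Hence there are a point $z_0\in\Sigma\setminus\bigcup V_i$, near which $K=\Sigma$, and a tangent vector $\xi$ at $z_0$ with $\mathrm{II}(\xi,\xi)\ne0$.

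If $\dim\Sigma\ge3$, some linear hyperplane containing $z_0$ and $\xi$ is transversal to $\Sigma$ at $z_0$. Its intersection with $K$ is piecewise linear by minimality and has $\xi$ as a tangent vector. So it contains a segment from $z_0$ in direction $\xi$, contradicting $\mathrm{II}(\xi,\xi)\ne0$. Thus $\dim\Sigma=2$.

It follows that every subspace $\Lambda\subset K$ with $\dim\Lambda\ge2$ lies in some $V_i$. Indeed, some piece contains an open part of $\Lambda$. If that piece were nonflat, both would have dimension two, and by analyticity the piece would lie in $\Lambda$ and be flat.

Choose a nonconstant Nash arc $\gamma$ in $\Sigma$ through $z_0$ on which some linear form equals $1$. Let $E$ be the field generated by its components, and let $H$ be its pole divisor. For a subspace $\Lambda$ not containing the arc, put
$$G_\Lambda=\min\{\operatorname{div}(\ell\cdot\gamma)+H\mid\ell\perp\Lambda,\ \ell\cdot\gamma\ne0\}.$$
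This is an effective divisor of degree at most $\deg H$, and $G_{\{0\}}=0$. For a line $\Lambda$, it is the fibre over $\Lambda$ of the normalization of the projective curve traced by $\gamma$. So $\deg G_\Lambda\le1$ for all but finitely many lines. Choose an effective divisor $G$ of degree at least two which dominates the exceptional $G_\Lambda$ and all $G_{V_i}$.

*Moments along the curve.* Let $\mathcal O_G=\prod_{\mathfrak q}\mathcal O_{\mathfrak q}/\mathfrak m_{\mathfrak q}^{G(\mathfrak q)}$, where $\mathcal O_{\mathfrak q}$ is the valuation ring of $\mathfrak q$ and $\mathfrak m_{\mathfrak q}$ its maximal ideal. Its factors are truncated polynomial rings over $\mathbb R$ or $\mathbb C$, so $\mathcal O_G\cong\mathbb R[x]/(\chi)$ for some polynomial $\chi$. By weak approximation, lift $x$ to an element $s\in E$ without poles on $G$. It is nonconstant because $\deg G\ge2$. Let $D$ be the pole divisor of $s^{2N}$, with $N$ large. For $L\in\mathcal L(D)^*$ define
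$$\Lambda(L)=\{L(r\gamma)\mid r\in\mathcal L(D-H)\},\qquad y_L(f)=L(f(s))\quad(f\in\mathbb R[x],\ \deg f\le2N).$$

If $\Lambda(L)\subset\Lambda$, then $L$ vanishes on $(\ell\cdot\gamma)\mathcal L(D-H)$ for every $\ell\perp\Lambda$. By (1), it vanishes on $\mathcal L(D-G_\Lambda)$. In particular $\Lambda(L)=\{0\}$ implies $L=0$. Together with (∗), this shows that $\mathcal M=\{L\mid\Lambda(L)\subset K\}$ is linearly isomorphic to a section of a power of $K$. It contains the evaluations at all points of a subarc of $\gamma$.

Every nonzero $L\in\mathcal M$ is of at least one of the following two kinds.

1. $L$ vanishes on $\mathcal L(D-\mathfrak q)$ for a place $\mathfrak q$ of degree one. This hyperplane omits $1$ or $s^{2N}$. So $y_L$ is a nonzero multiple of evaluation at $s(\mathfrak q)$, where evaluation at $\infty$ means the coefficient of $x^{2N}$.
2. $L$ vanishes on $\mathcal L(D-G)$, the kernel of $\mathcal L(D)\to\mathcal O_G$. Then $y_L$ vanishes on the multiples of $\chi$, and $y_L\ne0$ because $s$ generates $\mathcal O_G$.

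Choose a small $\eta>0$ such that $\chi(x)$ and $\chi(x+\eta)$ are coprime. Consider the pairs $(L,L')\in\mathcal M^2$ with $y_{L'}(f)=y_L(f(\cdot+\eta))$ for all $f$. They again form a section of a power of $K$. In a nonzero pair both members are nonzero. They cannot both be of the second kind, since the multiples of $\chi(x)$ and $\chi(x+\eta)$ span all polynomials of degree at most $2N$. Hence $y_L$ is a nonzero multiple of an evaluation, and
$$u=y_L\big((1+x^2)^N\big)\ne0.$$
Since $\eta$ is small, pairs of evaluations along the arc make $y_L(1)/u$ take all values in some interval. With an interior point $\kappa$ of this interval, put $v=y_L(1)-\kappa u$. □

The last lemma adapts Scheiderer's obstruction [21], in the analytic form used by Fawzi [10].

**Lemma 4** *Let $v(\xi)$ list the nonconstant monomials of degree at most six in $\xi\in\mathbb R^3$, and let $F=v([0,1]^3)$, a set defined by bounds and quadratic equations. If $T$ is a countable union of polyhedral cones, then $\operatorname{conv}F$ is not a linear image of an affine section of $\mathcal C^*(T)$.*

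*Proof* If a form is nonnegative on a polyhedral cone $P$ and vanishes at a relative interior point, it is positive semidefinite on $\operatorname{span}P$. Applied to faces, this shows that the zeros in $T$ of any $A\in\mathcal C(T)$ again form a countable union of polyhedral cones.

Suppose that $\operatorname{conv}F=\pi(\mathcal C^*(T)\cap\mathcal A)$ with $\mathcal A$ affine, and choose such a representation with $\dim\mathcal C^*(T)$ minimal. Then $\mathcal A$ meets the relative interior of $\mathcal C^*(T)$. Otherwise separation gives an $A\in\mathcal C(T)$ which vanishes on $\mathcal A$ but not on $\mathcal C^*(T)$, and we could replace $T$ by the zeros of $A$ in $T$.

For each $\xi\in[0,1]^3$ there is a matrix $\sum_lz_lz_l^T\in\mathcal A$ with image $v(\xi)$, where each $z_l$ lies in the relative interior of a face $P_l$ of a piece of $T$. There are countably many tuples $(P_l)$, and each serves a semialgebraic set of points $\xi$. One of these sets has interior. By semialgebraic choice, we can take the $z_l(\xi)$ analytic near some point $\xi_0$, with the $P_l$ fixed.

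The Motzkin form $M=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$ is nonnegative and is not a sum of squares. The polynomial $M(\xi-\xi_0)$ defines an affine function on $\operatorname{conv}F$ with minimum zero. Conic duality gives $A\in\mathcal C(T)$ with
$$M(\xi-\xi_0)=\sum_lz_l(\xi)^TAz_l(\xi).$$
All terms vanish at $\xi_0$, so $A$ is positive semidefinite on each $\operatorname{span}P_l$. Thus $M(\xi-\xi_0)$ is a sum of squares of analytic functions near $\xi_0$. Their terms of lowest order express $M$ as a sum of squares of cubic forms, a contradiction. □

*Remark 2* Semialgebraicity cannot be dropped from Theorems 2–4. The convex cone generated by $(1,0,0)$ and the vectors $(1,k^{-1},k^{-2})$, $k\ge1$, is closed and not piecewise linear. It is a countable union of polyhedral cones, so by Lemma 4 the set $F$ has no sharp model over it.

## References

1. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is $\exists\mathbb R$-complete. J. ACM **69**(1), Art. 4 (2022)
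2. Ahmed, F., Still, G.: A note on set-semidefinite relaxations of nonconvex quadratic programs. J. Glob. Optim. **57**, 1139–1146 (2013)
3. Bai, L., Mitchell, J.E., Pang, J.-S.: On conic QPCCs, conic QCQPs and completely positive programs. Math. Program. **159**, 109–136 (2016)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312
6. Burer, S.: On the copositive representation of binary and continuous nonconvex quadratic programs. Math. Program. **120**, 479–495 (2009)
7. Burer, S., Dong, H.: Representing quadratically constrained quadratic programs as generalized copositive programs. Oper. Res. Lett. **40**, 203–206 (2012)
8. Cottle, R.W., Habetler, G.J., Lemke, C.E.: On classes of copositive matrices. Linear Algebra Appl. **3**, 295–310 (1970)
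9. Eichfelder, G., Jahn, J.: Set-semidefinite optimization. J. Convex Anal. **15**, 767–801 (2008)
10. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Commun. Math. Phys. **386**, 1319–1335 (2021)
11. Fletcher, R.: An exact penalty function for nonlinear programming with inequalities. Math. Program. **5**, 129–150 (1973)
12. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. Ann. Math. **79**, 109–326 (1964)
13. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013)
14. Kim, S., Kojima, M., Toh, K.-C.: A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems. arXiv:1901.02179
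15. Kojima, M., Tunçel, L.: Cones of matrices and successive convex relaxations of nonconvex sets. SIAM J. Optim. **10**, 750–778 (2000)
16. Marker, D., Peterzil, Y., Pillay, A.: Additive reducts of real closed fields. J. Symb. Log. **57**, 109–117 (1992)
17. Miltzow, T., Schmiermann, R.F.: On classifying continuous constraint satisfaction problems. TheoretiCS **3** (2024)
18. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
19. Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725
20. Peña, J., Vera, J.C., Zuluaga, L.F.: Completely positive reformulations for polynomial optimization. Math. Program. **151**, 405–431 (2015)
21. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
22. Scheiderer, C.: Second-order cone representation for convex sets in the plane. SIAM J. Appl. Algebra Geom. **5**, 114–139 (2021)
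23. Stichtenoth, H.: Algebraic Function Fields and Codes, 2nd edn. Springer, Berlin (2009)
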